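# Distributed Sparse Learning with a Near-Optimal Two-way Communication Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $s$-sparse vector in $\mathbb R^d$ by $m$ machines with $n$ samples each, counting bits in both directions. We assume a smooth convex loss, subgaussian data, restricted strong convexity on every machine, and $n\gtrsim s\log^3(dmn)$. For any $b$ between $s$ and $d$, we give an algorithm in which each machine uploads $O(b)$ numbers and the master sends $\tilde O(ms^2/n)$ bits over the whole run. Two-way Truncation, by comparison, sends order $ms$ numbers from the master in every round. Our squared error is $O\big(s\log(dmn)/(n(1+mb/d))\big)$, which is the centralized rate when $b=d$, and no assumption is made on the iterates. For Gaussian linear regression with unknown covariance and noise level, we prove a lower bound for all interactive point-to-point protocols. Up to logarithmic factors, it shows that our error is optimal for the given uplink. It also shows that our downlink is optimal when $s$, $d/n$ and $smb/(nd)$ exceed a fixed power of the logarithm.

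## I. Introduction

Consider estimating the minimizer $\theta^*$ of a population risk
$$F(\theta)=\mathbb E\,l(y,\langle x,\theta\rangle),\qquad \theta\in\mathbb R^d,$$
when the support $S$ of $\theta^*$ has at most $s$ elements. The $N=mn$ independent observations are divided equally among $m$ machines, and machine 1 is the master. The *uplink* is the number of bits that one machine sends to the master. The *downlink* is the total number of bits that the master sends, with a broadcast charged once per recipient.

The Two-way Truncation algorithm of Ren and Haupt [1] exchanges $O(s)$ numbers with every machine in every round. Their main theorem gives geometric convergence to the centralized error. The contraction factor is of order $s(\sqrt{\log d/n}+\rho)$, times the largest squared covariate. Here $\rho$ comes from their Assumption 3, which postulates that almost none of the error of an iterate lies outside the current support. The theorem is therefore useful when $n\gtrsim s^2\log d$ and the iterates happen to satisfy $\rho\lesssim1/s$.

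We remove that assumption and determine how much the master needs to send. Let $\Lambda=\log(dN/\delta)$, where $\delta\le1/8$ is the failure probability. Under Assumptions 1–3 below and $n\gtrsim s\Lambda^3$, we prove the following.

1. With $O(b)$ uploaded numbers per machine, $s\le b\le d$, the error contracts by a factor $O(\sqrt{s\Lambda/n})$ per round until its square is $O\big(s\Lambda/(n(1+mb/d))\big)$. A downlink of $ms^2\Lambda^4/n$ bits suffices. For $n\gtrsim s^2\Lambda^3$, this is $O(1)$ numbers per machine on average over the entire run.
2. If $\theta^*$ has exactly $s$ nonzero entries, all of magnitude above $C\sqrt{s\Lambda/n}$, then $O(s)$ uploaded numbers per machine and the same downlink give the centralized rate.
3. In Gaussian linear regression with unknown covariance and noise level, let $s\ge2$ and let the downlink budget be $D\ge ms/n+ms^2/d$. Then the minimax squared error is
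$$\tilde\Theta\left(\frac{s/n}{1+mb/d}+\frac{(s/n)^2}{1+bD/(ds)}\right).\tag{1}$$

The main new contribution is the dependence on $D$, in both the upper and the lower bound.

**Notations.** The operator $\mathcal H_s$ keeps the $s$ entries of largest magnitude. We write $\|v\|_{(s)}=\|\mathcal H_s(v)\|_2$. This is a norm, and $\|v\|_{(s)}\le\min\{\|v\|_2,\sqrt s\|v\|_\infty\}$. The subgaussian and subexponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Throughout,
$$a=\sqrt{s\Lambda/n}.$$
The constants $c,C,C_0,C_1,\dots$ and those hidden in $\lesssim$ depend only on the constants in Assumptions 1–3. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\Lambda$.

### A. Related work

The master's subproblem in [1], which we also use, comes from Wang et al. [2] and Jordan et al. [3], following Shamir et al. [4]. These methods send every iterate to every machine. Averaging debiased Lasso estimators (Lee et al. [5]) needs no downlink, but its guarantee requires $n\gtrsim ms^2\log d$. Fonseca and Nadler [6] and Chang et al. [7] reduce the uplink by voting, and then send the selected support to all machines.

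The first term of (1) has the form of the known tradeoff for sparse mean estimation (Garg et al. [8]; Braverman et al. [9]; Acharya et al. [10]). A regression lower bound is also derived in [9]. These bounds let all machines see earlier messages, so they do not measure the downlink.

In nonconvex optimization, Gruntkowska et al. [11] reduce the downlink under function similarity. Tyurin [12] proves downlink lower bounds for zero-respecting methods with random sparsification. Our lower bound is statistical and allows arbitrary encodings. We know of no earlier downlink lower bound for sparse regression.

Several ingredients are borrowed. Dividing coordinates among machines is standard [8], [10]. Correcting a large-sample average by a small sample of differences is the control-variate idea behind [13], [14]. Our converse uses the product structure of transcripts and measures information under the null, as in [9]. It uses a transport inequality for data processing, as in [9], [15]. Hiding regression coefficients behind an unknown covariance appears in the confidence-interval lower bounds of Cai and Guo [16].

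## II. Algorithm

The idea is that a machine need not be told where to evaluate its gradient. It can use its own local estimate, and the master can move that gradient to a common point with its own Hessian. This leaves a bias of order $a^2$. Because the bias is small, a small fraction of the machines suffices to measure it.

Take $n$ even. Machine $j$ splits its sample in half. Let $\tilde{\mathcal L}_j$ and $\mathcal L_j$ be the average losses on the first and second halves. Let $\mathcal Q$ round each entry to the nearest point of $N^{-1}\mathbb Z\cap[-2N,2N]$. The *pilot* of machine $j$ is
$$\beta_j=\mathcal Q\,\mathcal H_s\Big(\arg\min_\theta\ \tilde{\mathcal L}_j(\theta)+\mu_0\|\theta\|_1\Big).\tag{2}$$
Ties are broken by a fixed rule, and an empty argmin is replaced by $0$. The master sets $\theta^0=\beta_1$ and $\Gamma=\nabla^2\mathcal L_1(\theta^0)$.

Partition $[d]$ into $J=\lceil d/b\rceil$ blocks of size at most $b$. Assign to each block $I$ a group $G_{I,0}$ of $m_0$ *reporters* and groups $G_{I,1},\dots,G_{I,H}$ of $m_1$ *helpers* each. The groups are fixed in advance, are disjoint, and exclude the master.

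For vectors $v_j$ indexed by machines, let $\mathrm{Avg}_h[v_j]$ be the vector that agrees on each block $I$ with the mean of $v_j$ over $j\in G_{I,h}$. The master estimates $\nabla F(\theta^h)$ by
$$\begin{aligned}
g^0&=\mathrm{Avg}_0\big[\nabla\mathcal L_j(\beta_j)-\Gamma(\beta_j-\theta^0)\big],\\
g^h&=g^0+\mathrm{Avg}_h\big[\nabla\mathcal L_j(\theta^h)-\nabla\mathcal L_j(\beta_j)+\Gamma(\beta_j-\theta^0)\big],\quad h\ge1,
\end{aligned}\tag{3}$$
computed from the rounded messages. It then updates
$$\theta^{h+1}=\mathcal Q\,\mathcal H_s\Big(\arg\min_\theta\ \mathcal L_1(\theta)+\langle g^h-\nabla\mathcal L_1(\theta^h),\theta\rangle+\mu_{h+1}\|\theta\|_1\Big).\tag{4}$$

> **Algorithm 1: Sparse learning with partial feedback**
>
> 1. Every machine computes its pilot (2) and sends it to the master.
> 2. Every reporter also sends the entries of $\mathcal Q\nabla\mathcal L_j(\beta_j)$ in its block.
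> 3. The master computes $g^0$ and $\theta^1$.
> 4. For $h=1,\dots,H$:
>    - The master sends $\theta^h$ to the helpers in $\bigcup_I G_{I,h}$ only.
>    - Each of them returns the entries of $\mathcal Q(\nabla\mathcal L_j(\theta^h)-\nabla\mathcal L_j(\beta_j))$ in its block.
>    - The master computes $g^h$ and $\theta^{h+1}$.
> 5. The output is $\theta^{H+1}$.

For $s\le b\le d$, the uplink is at most $C_5b\Lambda$ bits and the downlink is at most $C_5JHm_1s\Lambda$ bits, where $C_5\ge1$ is an absolute constant.

## III. Theoretical Analysis

### A. Main Theorem

Derivatives of $l$ are taken in its second argument.

**Assumption 1.** The loss satisfies $0\le l''\le L$ and $|l'''|\le M$.

**Assumption 2.** We have $\|\langle x,v\rangle\|_{\psi_2}\le\sigma_X\|v\|_2$ for all $v$, and $\|l'(y,\langle x,\theta^*\rangle)\|_{\psi_2}\le\sigma$. Moreover, $\nabla F(\theta^*)=0$, $\|\theta^*\|_0\le s$ and $\|\theta^*\|_\infty\le N$.

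**Assumption 3.** With probability at least $1-\delta/(4m)$, the average loss $\mathcal L$ of $n/2$ observations satisfies
$$\mathcal L(\theta^*+\Delta)-\mathcal L(\theta^*)-\langle\nabla\mathcal L(\theta^*),\Delta\rangle\ge\kappa\|\Delta\|_2^2\tag{5}$$
whenever $\|\Delta\|_2\le1$ and $\|\Delta\|_1\le5\sqrt s\|\Delta\|_2$.

**Remark 1.** Assumption 3 is the usual restricted strong convexity. Suppose $x$ is centered and subgaussian, with covariance bounded below. Take the squared loss, or the logistic loss with $\|\theta^*\|_2$ bounded. By [17, Theorem 9.36], with probability $1-Ce^{-cn}$ the left side of (5) is at least $c\|\Delta\|_2^2-C(\log d/n)\|\Delta\|_1^2$ for all $\|\Delta\|_2\le1$. This gives Assumption 3 once $n\ge Cs\Lambda$.

Define
$$\varepsilon_0=\frac a{\sqrt{m_0}}+a^2,\qquad \varepsilon_h=\frac a{\sqrt{m_0}}+a^2\sqrt{\frac\Lambda{m_1}}\quad(h\ge1).$$

**Theorem 1.** *Under Assumptions 1–3 there are constants $C_0,\dots,C_4$ with the following property. Let $n\ge C_0s\Lambda^3$, $s\le b\le d$, $m_0\ge1$ and $1+J(m_0+Hm_1)\le m$. Suppose that either $H=0$ or $\Lambda\le m_1\le m_0$. Set*
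$$\mu_0=\frac{C_1a}{\sqrt s},\quad r_0=C_2a,\quad \mu_{h+1}=\frac{C_3(\varepsilon_h+ar_h)}{\sqrt s},\quad r_{h+1}=C_4(\varepsilon_h+ar_h).$$
*Then $C_4a\le1/2$, and with probability at least $1-\delta$, for all $0\le h\le H+1$,*
$$\|\theta^h-\theta^*\|_2\le r_h,\qquad\|\theta^h-\theta^*\|_1\le\sqrt{2s}\,r_h.$$
*In particular, $\|\theta^{H+1}-\theta^*\|_2\lesssim\varepsilon_H+a(C_4a)^{H+1}$.*

Choosing the group sizes gives a guarantee for every downlink budget.

**Corollary 1.** *Suppose Assumptions 1–3 hold, $n\ge C_0s\Lambda^3$, $s\le b\le d$ and $D\ge0$. With uplink $C_5b\Lambda$ and downlink $D$, the master can compute $\hat\theta$ such that, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|_2^2\lesssim\Lambda\,\frac{s/n}{1+mb/d}+\Lambda^5\,\frac{(s/n)^2}{1+bD/(ds)}.$$
*The second term can be omitted when $D\ge ms^2\Lambda^4/n$.*

When each machine can find the support by itself, $O(s)$ uploaded numbers already give the centralized rate.

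**Corollary 2.** *Suppose Assumptions 1–3 hold, $n\ge C_0s\Lambda^3$, $|S|=s$ and $\min_{i\in S}|\theta_i^*|>r_0$. Then uplink $C_5s\Lambda$ and downlink $ms^2\Lambda^4/n$ suffice for $\|\hat\theta-\theta^*\|_2^2\lesssim s\Lambda/N$ with probability at least $1-\delta$.*

**Remark 2.** Our hypotheses and those of [1] are not nested. We drop the condition on the iterates and need a local sample size linear in $s$ rather than quadratic. In return, we assume convexity and subgaussian data, as in the linear regression corollary of [1]. We also use restricted strong convexity on every machine, over a slightly wider cone.

### B. Sparse Linear Regression

Let $\mathcal P$ be the class of models
$$y=\langle x,\theta^*\rangle+\epsilon,\qquad x\sim\mathcal N(0,\Sigma),$$
where the eigenvalues of $\Sigma$ lie in $[1/4,4]$, $\|\theta^*\|_0\le s$ and $\|\theta^*\|_2\le1$. The noise is independent centered Gaussian with variance in $[1/2,2]$. By Remark 1, the squared loss satisfies Assumptions 1–3 on $\mathcal P$ with absolute constants. In this subsection $\delta=1/8$.

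In a *$(U,D)$-protocol*, every machine $j\ge2$ first sends a message to the master. The master then repeatedly chooses a machine, sends it a message and receives a reply. Finally it outputs $\hat\theta$. Messages are nonempty binary strings. Each party may use its own sample, the messages it has seen, and shared randomness. On every run, each machine $j\ge2$ sends at most $U$ bits and the master sends at most $D$ bits in total. Rounds and computation are otherwise unrestricted.

**Theorem 2.** *Let $2\le s\le d$, $n\ge Cs\Lambda$ and $U\ge\Lambda$. For every $(U,D)$-protocol there is a model in $\mathcal P$ under which, with probability at least $1/4$,*
$$\|\hat\theta-\theta^*\|_2^2\ge\frac c{\Lambda^3}\left[\frac{s/n}{1+mU/d}+\frac{(s/n)^2}{1+\frac Ud\left(\frac Ds+\frac mn+\frac{ms}d\right)}\right].$$

Let $\mathcal R(b,D)$ be the infimum of the squared errors that $(C_5b\Lambda,D)$-protocols can guarantee with probability $7/8$, uniformly over $\mathcal P$.

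**Corollary 3.** *Let $2\le s\le b\le d$ and $n\ge Cs\Lambda^3$.*

*(i) If $D\ge ms/n+ms^2/d$, then $\mathcal R(b,D)$ is given by (1).*

*(ii) Let $\omega\ge1$ and $\min\{s,\,d/n,\,smb/(nd)\}\ge C\omega\Lambda^4$. If $\mathcal R(b,D)\le\omega\,sd/(Nb)$, then*
$$D\ge\frac c{\omega\Lambda^4}\cdot\frac{ms^2}n.$$

**Remark 3.** When $d\ge s^2$, part (i) covers every budget of at least two downlink bits per machine on average. Part (ii) shows that the downlink in Corollary 1 is necessary up to logarithms in the stated regime.

The first term of Theorem 2 also explains why [1] needs an extra assumption. Once $m$ and $d/s$ exceed a suitable power of $\Lambda$, polylogarithmically many rounds of $O(s)$ numbers cannot give the centralized rate on all of $\mathcal P$.

### C. Sparse Logistic Regression

Let $y\in\{0,1\}$ follow the logistic model and $l(y,z)=\log(1+e^z)-yz$. Then $|l'|\le1$, $0\le l''\le1/4$ and $|l'''|\le1$. Suppose $\|\theta^*\|_2$ is bounded and the design is centered and subgaussian, with covariance bounded below. By Remark 1, Theorem 1 and Corollaries 1–2 apply. We do not prove a lower bound for this model.

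## IV. Proofs

### A. Proof of Theorem 1

We use two forms of Bernstein's inequality. Each holds with probability at least $1-2e^{-t}$.

- **(B1)** An average of $n'\ge t$ independent variables with $\psi_1$-norms at most $K$ is within $CK\sqrt{t/n'}$ of its mean [17, Chapter 2].
- **(B2)** A sum of independent centered vectors, with Euclidean norms at most $K$ and total second moment at most $v$, has norm at most $C(\sqrt{vt}+Kt)$ [18].

We also use $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. The first lemma is the standard Lasso argument, written for the norm $\|\cdot\|_{(s)}$.

**Lemma 1.** *Let $\mathcal L$ be convex and satisfy (5). Suppose $\|\nabla\mathcal L(\theta^*)+v\|_{(s)}\le\varepsilon$, where $0<\varepsilon\le\kappa/6$. Then $\mathcal L(\theta)+\langle v,\theta\rangle+(2\varepsilon/\sqrt s)\|\theta\|_1$ has a minimizer, and every minimizer $\gamma$ satisfies*
$$\|\mathcal Q\mathcal H_s(\gamma)-\theta^*\|_2\le12\varepsilon/\kappa+\sqrt s/N.$$

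*Proof.* Put $e=\nabla\mathcal L(\theta^*)+v$. Outside its $s$ largest entries, $e$ is bounded by $\varepsilon/\sqrt s$. Hence $|\langle e,\Delta\rangle|\le\varepsilon\|\Delta\|_2+\varepsilon\|\Delta\|_1/\sqrt s$. Also,
$$\|\theta^*+\Delta\|_1-\|\theta^*\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2.$$
Let $B(\Delta)\ge0$ be the left side of (5). Moving from $\theta^*$ to $\theta^*+\Delta$ increases the objective by at least
$$B(\Delta)+\varepsilon\|\Delta\|_1/\sqrt s-5\varepsilon\|\Delta\|_2.$$
This is positive on the sphere $\|\Delta\|_2=6\varepsilon/\kappa$: directly if $\|\Delta\|_1>5\sqrt s\|\Delta\|_2$, and by (5) otherwise. By convexity, minimizers exist and lie inside the sphere.

Since $\mathcal H_s(\gamma)$ is a nearest $s$-sparse vector to $\gamma$, thresholding at most doubles the error. The resulting entries lie in $[-2N,2N]$, so rounding adds at most $\sqrt s/N$. ∎

**Step 1: the pilots.** With probability at least $1-\delta/2$, inequality (5) holds for all $\tilde{\mathcal L}_j$ and for $\mathcal L_1$. Except where stated, we apply (B1) and (B2) with $t=C\Lambda$. There are polynomially many such applications in $d$ and $m$, so together they fail with probability at most $\delta/4$.

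By (B1), $\|\nabla\tilde{\mathcal L}_j(\theta^*)\|_{(s)}\le C_1a/2$ for all $j$. Lemma 1 then gives $\|\beta_j-\theta^*\|_2\le r_0$ for all $j$. This fixes $C_1$ and $C_2$.

In the concentration bounds below, we condition on $\theta^0$ and on the event that all pilots are within $r_0$ of $\theta^*$. This event is a product over machines. Thus $\beta_2,\dots,\beta_m$ remain i.i.d. and independent of all second halves.

**Step 2: a decomposition.** To apply Lemma 1 to (4), we must bound
$$e^h=\nabla\mathcal L_1(\theta^*)+g^h-\nabla\mathcal L_1(\theta^h).$$
Define
$$\xi_j=\nabla\mathcal L_j-\nabla F,\qquad E=\nabla^2F(\theta^0)-\Gamma,$$
$$w(\theta)=\nabla F(\theta)-\nabla F(\theta^0)-\nabla^2F(\theta^0)(\theta-\theta^0).$$
Then
$$\nabla\mathcal L_j(\beta_j)-\Gamma(\beta_j-\theta^0)=\nabla F(\theta^0)+\xi_j(\beta_j)+w(\beta_j)+E(\beta_j-\theta^0).$$
Ignoring the rounding of gradients for now, we obtain for $h\ge1$
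$$\begin{aligned}
e^h={}&\xi_1(\theta^*)-\xi_1(\theta^h)+\mathrm{Avg}_0[\xi_j(\beta_j)]+\mathrm{Avg}_h[\xi_j(\theta^h)-\xi_j(\beta_j)]\\
&+(\mathrm{Avg}_0-\mathrm{Avg}_h)[w(\beta_j)]+(\mathrm{Avg}_0-\mathrm{Avg}_h)[E(\beta_j-\theta^0)].
\end{aligned}\tag{6}$$
For $h=0$, the same formula holds with the helper averages deleted.

**Step 3: sampling noise.** Fix $\theta$ and a unit vector $v$. The summands of $\langle\xi_1(\theta)-\xi_1(\theta^*),v\rangle$ have $\psi_1$-norm $O(\|\theta-\theta^*\|_2)$. There are $e^{O(s\Lambda)}$ points that are $s$-sparse and in the range of $\mathcal Q$. The $1/2$-nets of the unit spheres on all supports of size $s$ also have total size $e^{O(s\Lambda)}$.

Apply (B1) with $t=Cs\Lambda$ and take a union bound. Outside an event of probability $\delta/4$, every possible iterate satisfies
$$\|\xi_1(\theta^h)-\xi_1(\theta^*)\|_{(s)}\lesssim a\|\theta^h-\theta^*\|_2.$$

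Given the pilots, each entry of $\mathrm{Avg}_0[\xi_j(\beta_j)]$ averages $nm_0/2$ independent centered variables of bounded $\psi_1$-norm. Its $(s)$-norm is therefore $O(a/\sqrt{m_0})$.

The iterate $\theta^h$ does not depend on the second halves of the helpers of round $h$. Conditioning on all other data, (B1) gives
$$\big\|\mathrm{Avg}_h[\xi_j(\theta^h)-\xi_j(\beta_j)]\big\|_{(s)}\lesssim a\,(a+\|\theta^h-\theta^*\|_2)/\sqrt{m_1}.$$

**Step 4: Taylor remainders.** For every unit vector $v$,
$$|\langle w(\theta),v\rangle|\le\tfrac M2\,\mathbb E\big[\langle x,\theta-\theta^0\rangle^2|\langle x,v\rangle|\big]\lesssim\|\theta-\theta^0\|_2^2.$$
Thus $\|w(\beta_j)\|_2\lesssim a^2$. Let $\bar w$ be the common mean of these vectors, and let $m'$ be the group size in round $h$. Then
$$\mathrm{Avg}_h[w(\beta_j)]-\bar w=\sum_I\sum_{j\in G_{I,h}}\frac{(w(\beta_j)-\bar w)_I}{m'}.$$
The summands are independent and centered, with norms $O(a^2/m')$. Because the blocks partition $[d]$, their total second moment is $\mathbb E\|w(\beta_2)-\bar w\|_2^2/m'\lesssim a^4/m'$. By (B2), the sum has norm $O\big(a^2(\sqrt{\Lambda/m'}+\Lambda/m')\big)$.

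For $h\ge1$, the mean $\bar w$ cancels in (6), leaving $O(a^2\sqrt{\Lambda/m_1})$. For $h=0$, the term is $O(a^2+a^2\Lambda/\sqrt{m_0})$. This is $O(\varepsilon_0)$ because $a\Lambda\le1$.

**Step 5: the master's Hessian.** On block $I$, the last term of (6) agrees with $E\zeta_{I,h}$, where $\zeta_{I,h}$ depends only on the pilots. We have $\|\zeta_{I,0}\|_2\lesssim a$. For $h\ge1$, the vector $\zeta_{I,h}$ is a difference of two averages of i.i.d. pilots, so (B2) gives $\|\zeta_{I,h}\|_2\lesssim a\sqrt{\Lambda/m_1}$.

Given the pilots, (B1) applied to the master's second half gives $\|E\zeta_{I,h}\|_\infty\lesssim\|\zeta_{I,h}\|_2\sqrt{\Lambda/n}$. The last term of (6) therefore has $(s)$-norm $O(\varepsilon_h)$.

**Step 6: induction.** Suppose $\|\theta^h-\theta^*\|_2\le r_h\le1$. By (B1) on each machine, the transmitted gradient entries are $O(1)$, so they lie in $[-2N,2N]$. Rounding them changes $\|e^h\|_{(s)}$ by at most $\sqrt s/N\le\varepsilon_h$. Steps 3–5 now give
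$$\|e^h\|_{(s)}\le\tfrac12C_3(\varepsilon_h+ar_h)$$
for a constant $C_3$. Put $C_4=6C_3/\kappa+1$.

Finally, choose $C_0$ large. Then $C_4a\le1/2$ and all $r_h$ are $O(a)$, so $r_h\le1$ and the smallness condition of Lemma 1 holds. The lemma gives $\|\theta^{h+1}-\theta^*\|_2\le r_{h+1}$. The $\ell_1$ bound follows because the error is $2s$-sparse. Unrolling the recursion gives the last claim. ∎

### B. Proofs of Corollaries 1 and 2

If $m\le2J$, then $mb/d\le4$ and the master's pilot suffices. Otherwise take
$$m_0=\Big\lfloor\frac{m-1}{2J}\Big\rfloor,\quad H=\lceil\log_2m\rceil,\quad m_1=\min\Big\{\lceil a^2\Lambda m_0\rceil,\Big\lfloor\frac D{C_5JHs\Lambda}\Big\rfloor\Big\}.$$
If $m_1<\Lambda$, run the algorithm with $H=0$ instead. If $m_1\ge\Lambda$, then $Hm_1\le2Ha^2\Lambda m_0\le m_0$ for large $C_0$, so there are enough machines. In both cases the budgets are met, and Theorem 1 gives
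$$\|\hat\theta-\theta^*\|_2^2\lesssim a^2/m_0+a^4\min\{1,\Lambda/m_1\}.$$

Here $m_0\gtrsim1+mb/d$. If $m_1$ equals the first entry of its minimum, the second term is at most $a^2/m_0$. Otherwise, $\min\{1,\Lambda/m_1\}\lesssim\Lambda^3/(1+bD/(ds))$. This proves the bound in Corollary 1. Substituting $D\ge ms^2\Lambda^4/n$ proves its last sentence.

Under the hypotheses of Corollary 2, every $s$-sparse vector within $r_0$ of $\theta^*$ has support $S$. Let each machine use the support of its own pilot as its block, and let the master restrict (4) to the support of $\theta^0$. On the event of Step 1, this is Algorithm 1 on the coordinates $S$ with $J=1$. Steps 2–6 and the calculation above apply with $b/d$ replaced by $1$. ∎

### C. Proof of Theorem 2

We bound the error probability under a prior, so we may fix the randomness of the protocol.

**Two hard families.** Let $k=\lfloor s/2\rfloor$ and $p=\lfloor d/(2k)\rfloor$, so that $kp\ge d/4$. Choose disjoint sets $A_1,\dots,A_k,B_1,\dots,B_k\subset[d]$ of size $p$, and put $A=\bigcup_qA_q$. Draw the following parameters independently, once for all machines.

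- The index $i_q$ is uniform on $A_q$. Let $u$ be the unit vector with entries $k^{-1/2}$ at $i_1,\dots,i_k$.
- The label $t_q$ is $\varnothing$ with probability $1/2$, and otherwise uniform on $B_q$. Call $B_q$ *empty* if $t_q=\varnothing$.

For a small absolute constant $c_0$, let
$$\tau^2=\frac{c_0k}{n\Lambda},\qquad 0<\alpha^2\le\frac{c_0}{n\Lambda}.$$
Each observation uses fresh independent standard normal variables $z_1,\dots,z_k$ and $\eta_0,\eta_1,\dots,\eta_d$. If $t_q\ne\varnothing$, put $x_{t_q}=\sqrt{1+\alpha^2}\,z_q$. The two families are

- **Family I:** $y=\alpha\sum_qz_q+\eta_0$.
- **Family II:** $y=\eta_0$ and $x_A=\big(\tau y+\alpha\sum_qz_q\big)u_A+\eta_A$.

All coordinates not yet specified are $x_i=\eta_i$.

Let $h$ be the number of empty blocks and $\chi$ the indicator vector of $\{t_q:t_q\ne\varnothing\}$. Gaussian conditioning gives, in Families I and II respectively,
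$$\theta^*=\frac{\alpha\chi}{\sqrt{1+\alpha^2}},\qquad\theta^*=\frac\tau{1+\tau^2+h\alpha^2}\Big(u-\frac{\alpha\chi}{\sqrt{1+\alpha^2}}\Big).$$
The noise variances are $1+h\alpha^2$ and $(1+h\alpha^2)/(1+\tau^2+h\alpha^2)$.

In both families, $x$ is a standard Gaussian vector plus a perturbation. In any unit direction the perturbation has standard deviation at most $\sqrt{\tau^2+k\alpha^2}+\alpha^2\le1/2$. Hence all these models lie in $\mathcal P$. When $t_q\neq\varnothing$ we have $|\theta^*_{t_q}|\ge\vartheta$, where $\vartheta=\alpha/2$ in Family I and $\vartheta=\tau\alpha/2$ in Family II.

In Family II, the variable $x_{t_q}$ is independent of $y$. Its presence shows through its correlation with $\langle u,x\rangle$, and a single machine knows little about $u$. This is why the downlink matters.

**Reduction to testing.** Let $P_{u,t}$ be the joint law of the master's sample and the transcript. If $t_q=\varnothing$ and $i\in B_q$, let $t^i$ be $t$ with $t_q$ changed to $i$. Define
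$$\mathcal K=\frac1{kp}\sum_{q}\sum_{i\in B_q}\mathbb E\big[\mathrm{KL}(P_{u,t}\|P_{u,t^i})\,\big|\,t_q=\varnothing\big].$$

Call block $q$ *bad* if $\|(\hat\theta-\theta^*)_{B_q}\|_2\ge\vartheta/2$. The block is bad under $t$ if $|\hat\theta_i|\ge\vartheta/2$, and bad under $t^i$ otherwise. So the two probabilities of being bad sum to at least $1-\mathrm{TV}(P_{u,t},P_{u,t^i})$.

If $\mathcal K\le1/8$, Pinsker's and Jensen's inequalities bound the average total variation by $1/4$. The expected fraction of bad blocks is then at least $3/8$. Since this fraction is at most $1$, it is at least $1/8$ with probability at least $2/7$. Therefore
$$\mathcal K\le\tfrac18\quad\Longrightarrow\quad\mathbb P\big(\|\hat\theta-\theta^*\|_2^2\ge k\vartheta^2/32\big)\ge\tfrac14.\tag{7}$$

**Notation for one machine.** Fix $j\ge2$. From now on, $y,z_q,\eta_i\in\mathbb R^n$ collect the values over its $n$ observations, and $X_i\in\mathbb R^n$ is its $i$th design column. We use the following objects.

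- $V$ is the list of messages between machine $j$ and the master.
- $Y$ is the collection of its columns in empty blocks.
- $\mathcal S$ consists of $t$, $y$, $z_1,\dots,z_k$ and all its other columns.

Given $(\mathcal S,u)$, the law of $Y$ is a standard Gaussian measure $\gamma$.

Put $R=\eta_0$ in Family I and $R=k^{-1/2}\sum_q\eta_{i_q}$ in Family II. In both cases $R\sim\mathcal N(0,I_n)$, and $R$ is a function of $(\mathcal S,u)$. Let $\mathcal G$ be the event that $\|R\|_2^2\le2n$ and $\|z_q\|_2^2\le2n$ for all $q$. Define
$$\lambda_j=\big\|\mathbb E[RR^\top1_{\mathcal G}\mid\mathcal S,V]\big\|_{\mathrm{op}}\le2n.$$
This measures how well the direction of $R$ can be predicted from $\mathcal S$ and the messages.

**Lemma 2.** *In both families,*
$$\mathcal K\le\frac{n\alpha^2}2+\frac1{100}+C\alpha^2\frac Ud\sum_{j\ge2}(1+\mathbb E\lambda_j).$$

*Proof.* We split the divergence over machines, and then sum each machine's contribution over columns.

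*Likelihood ratio.* Fix $u$, labels $t$ with $t_q=\varnothing$, and $i\in B_q$. Consider one machine's response, its columns other than $X_i$, and the $z_{q'}$ with $q'\ne q$. These have the same law under $t$ and $t^i$. They determine $\alpha z_q+R$ and depend on $z_q$ only through this vector. Given them, $X_i$ is $\mathcal N(0,I_n)$ under $t$ and $\mathcal N(w_q,I_n)$ under $t^i$, where
$$w_q=\frac{\alpha(\alpha z_q+R)}{\sqrt{1+\alpha^2}}\sim\mathcal N(0,\alpha^2I_n).$$
The likelihood ratio is thus $\Phi=\exp(\langle w_q,X_i\rangle-\|w_q\|_2^2/2)$. In particular, the master's sample contributes at most $n\alpha^2/2$ to the divergence.

*Product structure.* Let $\mathcal A_j(V)$ be the set of samples on which machine $j$, given the incoming messages in $V$, sends the outgoing messages in $V$. Given the master's sample, the samples producing an attainable transcript form the product of these sets. So the log-likelihood ratio of the transcript is a sum over machines.

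Let $\nu$ be $\gamma$ conditioned on the section of $\mathcal A_j(V)$ determined by $\mathcal S$. By the product structure, $\nu$ is the law of $Y$ given $(\mathcal S,V,u)$. It depends only on $(\mathcal S,V)$, and not on $u$.

The ratio of the probabilities of $\mathcal A_j(V)$ under $t^i$ and $t$ is $\mathbb E[\nu(\Phi)\mid V,u,t]$. Jensen's inequality gives
$$\mathrm{KL}(P_{u,t}\|P_{u,t^i})\le\frac{n\alpha^2}2+\sum_{j\ge2}\mathbb E[-\log\nu(\Phi)\mid u,t],\tag{8}$$
where each summand uses the variables of machine $j$. Note also that $\mathbb E[\nu\mid\mathcal S,u]=\gamma$.

*Truncation.* Off $\mathcal G$, use $-\log\nu(\Phi)\le\nu(-\log\Phi)$, whose conditional mean given $(\mathcal S,u)$ is $\|w_q\|_2^2/2$. Since $\mathbb P(\mathcal G^c\mid u,t)\le(k+1)e^{-cn}$, Cauchy–Schwarz bounds this contribution by $1/(200m)$.

On $\mathcal G$, we have $\|w_q\|_2\le3\alpha\sqrt n\le1$. Let $Z=\langle w_q,X_i\rangle$, and let $\phi_i$ be $\Phi$ with $Z$ clipped to $[-1,1]$. Then $\phi_i\in[e^{-3/2},e]$, and $\phi_i$ is $e$-Lipschitz in $Z$. Jensen's inequality for the probability measure proportional to $\phi_i\,d\nu$ gives
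$$-\log\nu(\Phi)\le-\log\nu(\phi_i)+e^2\,\nu\big((|Z|-1)_+\big).$$
On $[e^{-3/2},e]$ we have $-\log x\le1-x+C(1-x)^2$, so
$$-\log\nu(\phi_i)\le1-\nu(\phi_i)+C\big(\nu(\phi_i)-\gamma(\phi_i)\big)^2+C\big(\gamma(\phi_i)-1\big)^2.$$

Under $\gamma$, we have $Z\sim\mathcal N(0,\|w_q\|_2^2)$ and $\gamma(\Phi)=1$. Also, $\Phi=\phi_i$ unless $|Z|>1$. Hence $|\gamma(\phi_i)-1|$ and $\gamma((|Z|-1)_+)$ are at most $Ce^{-1/(4\|w_q\|_2^2)}\le Ce^{-\Lambda/(36c_0)}$. Averaging over $V$ and taking $c_0$ small, each summand in (8) is at most
$$C\,\mathbb E\big[1_{\mathcal G}(\nu(\phi_i)-\gamma(\phi_i))^2\,\big|\,u,t\big]+\frac1{100m}.\tag{9}$$

*Summing over columns.* Fix $(\mathcal S,V)$ and put $\ell=\mathrm{KL}(\nu\|\gamma)$. Talagrand's inequality [19] provides a coupling of $Y'\sim\nu$ and $Y''\sim\gamma$ with $\mathbb E\|Y'-Y''\|_F^2\le2\ell$. We choose it independently of $u$. By the Lipschitz property,
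$$(\nu(\phi_i)-\gamma(\phi_i))^2\le e^2\,\mathbb E_{Y',Y''}\langle w_q,Y'_i-Y''_i\rangle^2.$$
On $\mathcal G$, every vector $v$ satisfies $\langle w_q,v\rangle^2\le2\alpha^2(\|v\|_2^2+\langle R,v\rangle^2)$. Average over $u$ given $(\mathcal S,V)$, and sum over all columns $i$ in empty blocks:
$$\sum_i\mathbb E\big[1_{\mathcal G}(\nu(\phi_i)-\gamma(\phi_i))^2\,\big|\,\mathcal S,V\big]\lesssim\alpha^2(1+\lambda_j)\,\ell.\tag{10}$$

*Using the uplink budget.* Fix $\mathcal S$, $u$ and the samples of all other machines. Then $V$ is determined by the list of outgoing messages of machine $j$, and there are at most $4^U$ such lists. The corresponding sections partition the space of $Y$. On each section, $\ell$ is minus the logarithm of its Gaussian measure. Thus $\mathbb P(\ell>U\log4+x)\le e^{-x}$. Since $\lambda_j\le2n$ and $U\ge\Lambda$,
$$\mathbb E[(1+\lambda_j)\ell]\le(U\log4+\log n)(1+\mathbb E\lambda_j)+\frac{1+2n}n\lesssim U(1+\mathbb E\lambda_j).$$
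Combining this with (8)–(10), $\mathbb P(t_q=\varnothing)=1/2$ and $kp\ge d/4$ proves the lemma. ∎

The next lemma shows that, in Family II, each downlink bit adds only $\tilde O(n/s)$ to the bound on $\mathbb E\lambda_j$.

**Lemma 3.** *In Family II, let $D_j$ be the number of bits received by machine $j$. Then*
$$\mathbb E\lambda_j\lesssim1+\frac{ns}d+\frac{n\Lambda^2}s\,\mathbb ED_j.$$

*Proof.* Put $f=(\tau y+\alpha\sum_qz_q)/\sqrt k$. Let $\tilde X$ be the matrix with columns $\tilde X_i=X_i-f$ for $i\in A$. Then $R=k^{-1/2}\sum_q\tilde X_{i_q}$. Given $\mathcal S$, the indices $i_q$ are independent, with
$$\pi_i:=\mathbb P(i_q=i\mid\mathcal S)=\frac{e^{\langle f,X_i\rangle}}{\sum_{i'\in A_q}e^{\langle f,X_{i'}\rangle}},\qquad i\in A_q.$$

Let $\mathcal E$ be the $\mathcal S$-measurable event on which all of the following hold:

- $|\langle f,X_i\rangle|\le1$ for all $i\in A$;
- $\|\tilde X\|_{\mathrm{op}}^2\le C(n+d)$;
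- every submatrix of $k$ columns of $\tilde X$ has squared operator norm at most $Cn$.

We claim that $\mathbb P(\mathcal E^c)\le1/n$. With probability $1-e^{-cn}$, we have $\|f\|_2^2\le4c_0/\Lambda$. Gaussian tails and a union bound then give the first property.

For the other two, note that $\tilde X_i$ equals $\eta_i$ or $\eta_i-f$. An $n\times r$ standard Gaussian matrix has norm at most $2\sqrt n+\sqrt r$ with probability $1-e^{-n/2}$. Subtracting $f$ from some columns adds at most $\sqrt r\|f\|_2$. A union bound over at most $d^k$ submatrices proves the claim, since $n\ge Cs\Lambda$. On $\mathcal E$, every $\pi_i$ is at most $e^2/p$.

*The posterior mean.* Write $\bar R=\mathbb E[R\mid\mathcal S]=k^{-1/2}\sum_q\bar R_q$, where $\bar R_q=\sum_{i\in A_q}\pi_i\tilde X_i$. Given $f$, the $\bar R_q$ are i.i.d. and centered. Therefore $\mathbb E\|\bar R\|_2^2=\mathbb E\|\bar R_1\|_2^2$.

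The component of $\bar R_1$ along $f$ is a conditional expectation of a standard normal variable, so its second moment is at most $1$. Given $f$, the components of the $\tilde X_i$ orthogonal to $f$ are independent standard Gaussians, independent of the weights. Hence
$$\mathbb E\|\bar R\|_2^2\le1+n\,\mathbb E\sum_{i\in A_1}\pi_i^2\le2+\frac{e^2n}p\lesssim1+\frac{ns}d.\tag{11}$$

*The posterior fluctuation.* Fix $\mathcal S$ in $\mathcal E$ and a unit vector $v$. The variable $T=\langle v,R-\bar R\rangle$ is a sum of $k$ conditionally independent centered terms. The second property of $\mathcal E$ gives
$$\mathbb E[T^2\mid\mathcal S]\le\frac{e^2}{kp}\|\tilde X\|_{\mathrm{op}}^2\lesssim1+\frac nd.$$
The third property gives $k^{-1}\sum_q\max_{i\in A_q}\langle v,\tilde X_i\rangle^2\lesssim n/k$. By Hoeffding's inequality, $\mathbb P(|T|\ge x\mid\mathcal S)\le2e^{-x^2/K}$ with $K=Cn/k$.

Put $K'=8K\Lambda$. We use $e^x-1\le xe^x$ and split according to whether $T^2\le K'$. The tail bound gives
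$$K'\log\mathbb E[e^{T^2/K'}\mid\mathcal S]\le e\,\mathbb E[T^2\mid\mathcal S]+CKe^{-2\Lambda}\lesssim1+\frac nd.$$
The Donsker–Varadhan inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$ now yields
$$\mathbb E[T^2\mid\mathcal S,V]\lesssim1+\frac nd+\frac{n\Lambda}s\,\mathrm{KL}\big(P_{u\mid\mathcal S,V}\,\|\,P_{u\mid\mathcal S}\big).$$
The right side does not depend on $v$. Take the supremum over $v$ and average. Using (11), and $\lambda_j\le2n$ off $\mathcal E$, we get
$$\mathbb E\lambda_j\lesssim1+\frac{ns}d+\frac{n\Lambda}s\,I(u;V\mid\mathcal S).\tag{12}$$

*Using the downlink budget.* Let $W$ be the list of messages received by machine $j$. Then $V$ is a function of $(W,Y,\mathcal S)$, and $Y$ is independent of $u$ given $\mathcal S$. Hence
$$I(u;V\mid\mathcal S)\le I(u;W\mid Y,\mathcal S)\le\mathrm H(W),$$
where $\mathrm H$ is Shannon entropy. At most $4^r$ lists have total length $r$. So the weights $(8N^2)^{-\text{length}}$ sum to at most $1+N^{-2}$, and Gibbs' inequality gives
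$$\mathrm H(W)\le\log(8N^2)\,\mathbb ED_j+N^{-2}.$$
Substituting this into (12) proves the lemma. ∎

**Completion of the proof.** In Family I, use $\lambda_j\le2n$ and take
$$\alpha^2=\frac{c_1}{n(\Lambda+mU/d)}$$
with a small constant $c_1\le c_0$. Lemma 2 gives $\mathcal K\le1/8$. By (7), the squared error is at least $cs\alpha^2$ with probability at least $1/4$. This gives the first term of the theorem.

In Family II, take
$$\alpha^2=\frac{c_1}{n\left[\Lambda+\frac Ud\left(\frac mn+\frac{ms}d+\frac{\Lambda^2D}s\right)\right]}.$$
Since $\sum_jD_j\le D$, Lemmas 2 and 3 again give $\mathcal K\le1/8$. By (7), the squared error is at least $cs\tau^2\alpha^2$ with probability at least $1/4$. This gives the second term.

The larger of the two terms is at least half their sum. Some model in the corresponding family has failure probability at least the prior average. ∎

### D. Proof of Corollary 3

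Take $U=C_5b\Lambda$. In part (i), $m/n+ms/d\le D/s$, so Theorem 2 and Corollary 1 agree up to powers of $\Lambda$.

In part (ii), Theorem 2 implies
$$\frac Ds+\frac db+\frac mn+\frac{ms}d\ge\frac c{\omega\Lambda^4}\cdot\frac{ms}n.$$
The last three terms on the left equal $ms/n$ divided by $smb/(nd)$, $s$ and $d/n$, respectively. For large $C$, their sum is at most half the right side. The bound on $D$ follows. ∎

## V. Conclusions

Under Assumptions 1–3 and $n\gtrsim s\Lambda^3$, the master need not send its iterates to all machines. Local pilots and a small set of helpers give geometric convergence with $\tilde O(ms^2/n)$ downlink bits and no condition on the iterates. For Gaussian linear regression with unknown covariance and noise level, the resulting tradeoff between uplink, downlink and error is optimal up to logarithms when $2\le s\le b\le d$ and $D\ge ms/n+ms^2/d$. We have not determined the exact logarithmic factors, the tradeoff for smaller $D$, or the cost when a broadcast is charged only once.
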